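# Two-Term Disjunctions on Regular Cones via Decompositions and Reflections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yıldız and Kılınç-Karzan described the closed convex hull of a two-term disjunction on a regular cone by a family of convex inequalities, and made these inequalities explicit for the standard cones. We give a short proof of their result based on the decompositions of a point into a sum of two points of the cone. The family is complete whenever both terms of the disjunction are feasible, and one member suffices under their additional hypotheses. On the positive semidefinite cone, each member has a closed form involving a nuclear norm. The conic forms all follow from one elementary lemma on cones that are invariant under a reflection. The lemma covers direct products of second-order cones and rays. It also covers the positive semidefinite cone when the difference of the two coefficient matrices has exactly one positive and one negative eigenvalue, and there it replaces the inertia, interlacing, and determinant arguments of the original proof.

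## 1 Introduction

Consider a regular (closed, convex, pointed, and full-dimensional) cone $\mathbb{K}$ in a finite-dimensional Euclidean space $\mathbb{E}$. Imposing the disjunction $\langle c_1,x\rangle\ge c_{1,0}\ \vee\ \langle c_2,x\rangle\ge c_{2,0}$ on $\mathbb{K}$ leaves the union of the sets

$$\mathbb{C}_i:=\{x\in\mathbb{K}:\ \langle c_i,x\rangle\ge c_{i,0}\},\qquad i\in\{1,2\}. \tag{1}$$

Convex inequalities valid for this union serve as cuts in mixed-integer conic programming. Our aim is to simplify the proof of the main result of Yıldız and Kılınç-Karzan [17] on such inequalities. That result has four parts.

- **(A)** A family of convex inequalities, indexed by two positive weights, describes $\overline{\operatorname{conv}}(\mathbb{C}_1\cup\mathbb{C}_2)$ [17, Section 2.2.2 and Proposition 3.2].
- **(B)** One member of the family suffices if $c_1$ or $c_2$ lies in the dual cone, or if the convex hull is closed and $c_{1,0}=c_{2,0}\in\{\pm1\}$ [17, Lemma 2.2].
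- **(C)** On the positive semidefinite cone, each member has a closed form involving a nuclear norm [17, Theorem 4.4].
- **(D)** The inequalities have second-order conic forms on direct products of second-order cones and rays [17, Corollary 3.4]. The same holds on the positive semidefinite cone when the difference of the two weighted coefficient matrices has exactly one positive and one negative eigenvalue [17, Theorem 4.12].

In [17], parts (A) and (B) assume that the right-hand sides are scaled to $0$ or $\pm1$ and that $\mathbb{C}_1$ and $\mathbb{C}_2$ are strictly feasible and not nested. We prove all four parts, and for (A) we need only that the two sets are nonempty.

The closest earlier work is that of Kılınç-Karzan and Yıldız [12], from which [17] imports part (B) and the formulas for a single second-order cone. Both papers classify valid linear inequalities through conic duality and then group them. Split disjunctions on the second-order cone were treated by Andersen and Jensen [1] and by Modaresi, Kılınç, and Vielma [13]. Burer and Kılınç-Karzan [4] and Modaresi and Vielma [14] obtained convex hulls by aggregating two quadratic inequalities, a method that requires the underlying convex set to be quadratic.

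We work instead with the decompositions $x=u+v$, where $u,v\in\mathbb{K}$. Part (A) then becomes a separation in the plane, part (B) an argument along one line segment, and part (C) the optimization of a linear function over a cube. The largest saving is in part (D). In [17], the conic form is reached by computing the closed form, squaring it, factoring the result, and checking the signs of the factors. For the positive semidefinite cone this also takes a normalization, a limit argument, the law of inertia, Cauchy's interlacing theorem, and explicit eigenvalue formulas. We use none of these steps. Lemma 3.3 yields the conic form directly from a symmetry of the cone, without the closed form. In the semidefinite case, the symmetry is the exchange of the diagonal entries of a $2\times2$ matrix.

Several ingredients are classical. The sets $\mathbb{H}_\theta$ of Section 3.1 come from the extended formulation of Balas [2]; see also [5]. Proposition 2.1(i) is a form of the duality between base norms and order-unit norms [10, 15]. Lemma 4.1 is a matrix version of Douglas's lemma [6]. The computation in Theorem 4.2 is the one behind the Helstrom–Holevo theorem [7, 9]; compare [10, Section 2]. Ben-Tal and Nemirovski [3] and Kaibel and Pashkovich [11] built extended formulations from segments that join a point to its mirror image. For the second-order cone, Hildebrand [8] used decompositions along parallel chords, and the line that appears in Lemma 3.4 already arises from a dual program in [12]. We are not aware of an earlier derivation of disjunctive conic inequalities from a reflection.

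Section 2 introduces the inequalities and expresses them through decompositions. Section 3 proves (A) and (B), establishes the reflection lemma, and applies it to second-order cones. Section 4 treats the positive semidefinite cone, and Section 5 concludes. No result of [12] or [17] is used in the proofs.

## 2 Preliminaries

### 2.1 Notation and Terminology

We write $\mathbb{K}_*$ for the dual cone of $\mathbb{K}$. For $x\in\mathbb{R}^n$, let $\tilde x:=(x_1;\dots;x_{n-1})$, so that the second-order cone is $\mathbb{L}^n:=\{x:\|\tilde x\|\le x_n\}$. The space $\mathbb{S}^n$ of real symmetric matrices carries the trace inner product, and $A\preceq B$ means that $B-A$ belongs to the positive semidefinite cone $\mathbb{S}^n_+$. The vector of eigenvalues of $A\in\mathbb{S}^n$ is $\lambda(A)$. The cones $\mathbb{R}_+$, $\mathbb{L}^n$, and $\mathbb{S}^n_+$ are self-dual.

Besides the separation theorem, we use one of its textbook consequences [16, Corollary 13.2.1]: *an upper semicontinuous, positively homogeneous, concave function $\mathbb{E}\to\mathbb{R}\cup\{-\infty\}$ that is finite somewhere is the infimum of its linear majorants.*

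### 2.2 The Inequalities

Fix $d_1,d_2\in\mathbb{E}$ and $\mu_0\in\mathbb{R}$. Put $r:=d_2-d_1$ and $\mathbb{M}:=(d_1+\mathbb{K}_*)\cap(d_2+\mathbb{K}_*)$. For $x\in\mathbb{K}$, let

$$f_{\mathbb{K},r}(x):=\max\{\langle r,\rho\rangle:\ x-\rho\in\mathbb{K},\ x+\rho\in\mathbb{K}\}.$$

The inequalities studied in [17] are

$$\inf_{\mu\in\mathbb{M}}\langle\mu,x\rangle\ge\mu_0, \tag{2}$$

$$f_{\mathbb{K},r}(x)\ge 2\mu_0-\langle d_1+d_2,x\rangle, \tag{3}$$

$$f_{\mathbb{K},r}(x)\ge |2\mu_0-\langle d_1+d_2,x\rangle|. \tag{4}$$

The family in part (A) consists of the inequalities (2) with

$$d_i=\beta_ic_i,\qquad \mu_0=\min\{\beta_1c_{1,0},\,\beta_2c_{2,0}\},\qquad \beta_1,\beta_2>0. \tag{5}$$

Outside Section 3.1, the data $d_1,d_2,\mu_0$ need not come from (5).

### 2.3 Decompositions of a Point

A *decomposition* of $x\in\mathbb{K}$ is a pair $u,v\in\mathbb{K}$ with $x=u+v$. The possible summands $v$ form the convex set $[0,x]:=\mathbb{K}\cap(x-\mathbb{K})$. Because $\mathbb{K}$ is closed and pointed, $\|u+v\|$ has a positive minimum over the pairs $u,v\in\mathbb{K}$ with $\|u\|+\|v\|=1$. Hence the decompositions of $x$ stay bounded as $x$ ranges over a bounded set, and $[0,x]$ is compact. Define

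$$\mathbb{T}_{\mathbb{K},r}(x):=\{\langle r,v\rangle:\ v\in[0,x]\},$$

$$h(x):=\max\{\langle d_1,u\rangle+\langle d_2,v\rangle:\ u,v\in\mathbb{K},\ u+v=x\}=\langle d_1,x\rangle+\max\mathbb{T}_{\mathbb{K},r}(x).$$

We drop the subscripts of $f$ and $\mathbb{T}$ when they are clear. The substitution $\rho=2v-x$ maps $[0,x]$ onto the feasible set in the definition of $f(x)$, which is symmetric about the origin. Therefore

$$\mathbb{T}(x)=\{t\in\mathbb{R}:\ |2t-\langle r,x\rangle|\le f(x)\}. \tag{6}$$

In particular, $f(x)$ is the length of the interval $\mathbb{T}(x)$.

**Proposition 2.1.** *Let $\mathbb{K}$ be a regular cone and $x\in\mathbb{K}$.*

*i. $h(x)=\inf_{\mu\in\mathbb{M}}\langle\mu,x\rangle$.*

*ii. Each of (2) and (3) is equivalent to $h(x)\ge\mu_0$, that is, to the existence of $z\ge\mu_0$ with $z-\langle d_1,x\rangle\in\mathbb{T}(x)$. Inequality (4) is equivalent to this membership with $z=\mu_0$.*

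*Proof.* Set $h=-\infty$ outside $\mathbb{K}$. Decompositions can be added and scaled, so $h$ is concave and positively homogeneous. Optimal decompositions along a convergent sequence in $\mathbb{K}$ have a convergent subsequence, so $h$ is upper semicontinuous. Thus $h$ is the infimum of its linear majorants. Now $\langle\mu,\cdot\rangle\ge h$ means that $\langle\mu-d_1,u\rangle+\langle\mu-d_2,v\rangle\ge0$ for all $u,v\in\mathbb{K}$, that is, $\mu\in\mathbb{M}$. This proves (i).

By (6), $z-\langle d_1,x\rangle\in\mathbb{T}(x)$ if and only if $|2z-\langle d_1+d_2,x\rangle|\le f(x)$. The largest such $z$ is $h(x)=\frac12\big(f(x)+\langle d_1+d_2,x\rangle\big)$, and (ii) follows. $\square$

## 3 Convex Hulls and Conic Forms on Regular Cones

### 3.1 Convex Hull Descriptions

Let $\mathbb{H}:=\operatorname{conv}(\mathbb{C}_1\cup\mathbb{C}_2)$, with closure $\overline{\mathbb{H}}$. For every real $\theta$, define

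$$\mathbb{H}_\theta:=\{u+v:\ u,v\in\mathbb{K},\ \langle c_1,u\rangle\ge\theta c_{1,0},\ \langle c_2,v\rangle\ge(1-\theta)c_{2,0}\}.$$

For $0<\theta<1$, we have $\mathbb{H}_\theta=\theta\,\mathbb{C}_1+(1-\theta)\,\mathbb{C}_2\subset\mathbb{H}$. The constraints are jointly convex in $(u,v,\theta)$, so

$$(1-\epsilon)\,\mathbb{H}_\theta+\epsilon\,\mathbb{H}_{\theta'}\subset\mathbb{H}_{(1-\epsilon)\theta+\epsilon\theta'}\qquad\text{for }\theta,\theta'\in\mathbb{R},\ 0<\epsilon<1. \tag{7}$$

If $\mathbb{C}_1$ and $\mathbb{C}_2$ are nonempty, so is $\mathbb{H}_{1/2}$. Taking $\theta'=\frac12$ and $\epsilon\downarrow0$ in (7) then gives

$$\mathbb{H}_\theta\subset\overline{\mathbb{H}}\qquad\text{for }0\le\theta\le1. \tag{8}$$

**Theorem 3.1.** *Let $\mathbb{K}$ be a regular cone, and suppose $\mathbb{C}_1$ and $\mathbb{C}_2$ are nonempty. A point $x\in\mathbb{K}$ belongs to $\overline{\mathbb{H}}$ if and only if it satisfies (2) for every choice of data in (5).*

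*Proof.* Inequality (2) defines a closed convex set. This set contains $\mathbb{C}_i$, because $h(x)\ge\langle d_i,x\rangle\ge\mu_0$ for $x\in\mathbb{C}_i$. Hence it contains $\overline{\mathbb{H}}$.

Now let $x\in\mathbb{K}\setminus\overline{\mathbb{H}}$. By (8), the compact convex set

$$\big\{\big(\langle c_1,x-v\rangle-\theta c_{1,0},\ \langle c_2,v\rangle-(1-\theta)c_{2,0}\big):\ v\in[0,x],\ 0\le\theta\le1\big\}\subset\mathbb{R}^2$$

is disjoint from $\mathbb{R}^2_+$. By separation, some linear function with coefficients $\beta_1,\beta_2\ge0$ has a negative maximum on it. By compactness, we may perturb the coefficients so that both are positive. With the data (5), this maximum equals $h(x)-\mu_0$. Thus $x$ violates (2). $\square$

Following [17], we say that the *basic disjunctive setup* holds if $c_{1,0},c_{2,0}\in\{0,\pm1\}$, neither of $\mathbb{C}_1,\mathbb{C}_2$ contains the other, and both meet $\operatorname{int}\mathbb{K}$.

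**Theorem 3.2.** *Let $\mathbb{K}$ be a regular cone. Assume the basic disjunctive setup and one of the following:*

*i. $c_1\in\mathbb{K}_*$ or $c_2\in\mathbb{K}_*$;*

*ii. $\mathbb{H}$ is closed and $c_{1,0}=c_{2,0}\in\{\pm1\}$.*

*Then $\overline{\mathbb{H}}$ is the set of points of $\mathbb{K}$ that satisfy the single inequality (2) with $\beta_1=\beta_2=1$ in (5).*

*Proof.* The inequality is valid by Theorem 3.1. Let $y\in\mathbb{K}$ satisfy it. By Proposition 2.1, there is a decomposition $y=u+v$ with

$$\langle c_1,u\rangle+\langle c_2,v\rangle\ge\min\{c_{1,0},c_{2,0}\}.$$

Whenever $c_{1,0}=c_{2,0}\ne0$, this shows that $y\in\mathbb{H}_{\theta'}$ for the real number $\theta':=\langle c_1,u\rangle/c_{1,0}$. We must prove $y\in\overline{\mathbb{H}}$.

Assume (i), say $c_1\in\mathbb{K}_*$. Then $c_{1,0}=1$, since $\mathbb{C}_1\ne\mathbb{K}$. If $c_{2,0}\le0$, then $y=y+0\in\mathbb{H}_0$, and (8) applies. If $c_{2,0}=1$, then $0\le\theta'\le\langle c_1,y\rangle$. So either $\theta'\le1$ and (8) applies, or $y\in\mathbb{C}_1$.

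Assume (ii), and suppose $y\notin\mathbb{H}$. On a segment from a point of $\mathbb{C}_1\cap\operatorname{int}\mathbb{K}$ to $y$, let $x$ be the last point of the closed set $\mathbb{H}$. Then $x\ne y$, so $x\in\operatorname{int}\mathbb{K}$.

We claim that $x\in\mathbb{H}_\theta$ for some $0<\theta<1$. If $x\notin\mathbb{C}_1\cup\mathbb{C}_2$, this follows from $x\in\mathbb{H}$ and the convexity of the two sets. Otherwise, say $x\in\mathbb{C}_1$, and pick $w\in\mathbb{C}_2\setminus\mathbb{C}_1$. Since $\langle c_1,x-w\rangle>0$, the point $x+\delta(x-w)$ lies in $\mathbb{C}_1$ for small $\delta>0$. As $x$ lies strictly between this point and $w$, the claim holds.

For small $\epsilon>0$, we still have $0<(1-\epsilon)\theta+\epsilon\theta'<1$. Hence (7) gives $(1-\epsilon)x+\epsilon y\in\mathbb{H}$, contrary to the choice of $x$. $\square$

### 3.2 Cones with a Reflection

By Proposition 2.1(ii), a conic description of $\mathbb{T}(x)$ gives conic forms of (2), (3), and (4) at once. The next lemma provides one whenever $\mathbb{K}$ is symmetric about the hyperplane $\langle r,x\rangle=0$. The reflection need not be orthogonal.

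**Lemma 3.3.** *Let $\mathbb{K}$ be a regular cone, and let $s\in\mathbb{E}$ satisfy $\langle r,s\rangle=2$. Suppose the reflection $\sigma(x):=x-\langle r,x\rangle s$ maps $\mathbb{K}$ into itself. Then, for every $x\in\mathbb{K}$,*

$$\mathbb{T}(x)=\{t\in\mathbb{R}:\ x-ts\in\mathbb{K}\}.$$

*Proof.* For any decomposition $x=u+v$, we have $x-\langle r,v\rangle s=u+\sigma(v)\in\mathbb{K}$. This proves one inclusion.

Conversely, suppose $y:=x-ts\in\mathbb{K}$. Use $\langle r,\cdot\rangle$ as a coordinate on the line $x+\mathbb{R}s$. The linear involution $\sigma$ preserves this line and changes the sign of the coordinate. Hence one of the points $x,y$ lies between the other and its mirror image. That is, for some $\alpha\in[0,1]$, one of the following holds:

- $y=(1-\alpha)x+\alpha\sigma(x)$, in which case we put $u:=(1-\alpha)x$ and $v:=\alpha x$;
- $x=(1-\alpha)y+\alpha\sigma(y)$, in which case we put $u:=(1-\alpha)y$ and $v:=\alpha\sigma(y)$.

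In both cases $u,v\in\mathbb{K}$, $x=u+v$, and $y=u+\sigma(v)$. Subtracting gives $ts=\langle r,v\rangle s$, so $t\in\mathbb{T}(x)$. $\square$

**Remark 3.1.** The invariance of $\mathbb{K}$ under $\sigma$ is also necessary for the conclusion of the lemma, because $\langle r,x\rangle$ always belongs to $\mathbb{T}(x)$. $\diamondsuit$

### 3.3 Direct Products of Second-Order Cones

For the second-order cone, a Lorentz reflection supplies the required symmetry.

**Lemma 3.4.** *Let $\mathbb{K}=\mathbb{L}^n$ and $r\notin\pm\mathbb{L}^n$. Put*

$$q(x):=x_n^2-\|\tilde x\|^2,\qquad N:=\|\tilde r\|^2-r_n^2>0,\qquad s:=\tfrac2N(\tilde r;-r_n).$$

*Then, for every $x\in\mathbb{L}^n$,*

$$\mathbb{T}(x)=\{t:\ x-ts\in\mathbb{L}^n\}\qquad\text{and}\qquad f(x)=\sqrt{\langle r,x\rangle^2+Nq(x)}.$$

*Proof.* We have $\langle r,s\rangle=2$ and

$$q(x-ts)=q(x)+\tfrac4N\,t\,(\langle r,x\rangle-t). \tag{9}$$

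If $x\in\operatorname{int}\mathbb{L}^n$, then (9) is positive for $t$ between $0$ and $\langle r,x\rangle$. Since $q$ vanishes on the boundary of $\mathbb{L}^n$, the segment from $x$ to $\sigma(x)$ stays in $\mathbb{L}^n$. By continuity, $\sigma(\mathbb{L}^n)\subset\mathbb{L}^n$, and Lemma 3.3 gives the first formula.

At $t=\max\mathbb{T}(x)=\frac12(\langle r,x\rangle+f(x))$, the point $x-ts$ is on the boundary. There (9) reads $0=q(x)+(\langle r,x\rangle^2-f(x)^2)/N$, which is the second formula. $\square$

Now let $\mathbb{K}=\prod_{j=1}^p\mathbb{K}^j$, where each factor is a second-order cone or $\mathbb{R}_+$, and mark blocks by superscripts. Let $\mathbb{P}:=\{j:\ r^j\notin\pm\mathbb{K}^j\}$. For $j\in\mathbb{P}$, define $q^j,N^j,s^j$ as in Lemma 3.4. For $j\notin\mathbb{P}$, let $d^j:=d_2^j$ if $r^j\in\mathbb{K}^j$ and $d^j:=d_1^j$ otherwise. Put $\ell(x):=\sum_{j\notin\mathbb{P}}\langle d^j,x^j\rangle$.

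**Theorem 3.5.** *Let $\mathbb{K}$ be a direct product of second-order cones and rays. For $x\in\mathbb{K}$, inequality (2) is equivalent to*

$$\sum_{j\in\mathbb{P}}\Big(\sqrt{\langle r^j,x^j\rangle^2+N^jq^j(x^j)}+\langle d_1^j+d_2^j,x^j\rangle\Big)+2\ell(x)\ge2\mu_0. \tag{10}$$

*It is also equivalent to the existence of real numbers $z^j$, $j\in\mathbb{P}$, such that*

$$x^j-\big(z^j-\langle d_1^j,x^j\rangle\big)s^j\in\mathbb{K}^j\quad\forall j\in\mathbb{P},\qquad\sum_{j\in\mathbb{P}}z^j+\ell(x)\ge\mu_0. \tag{11}$$

*Proof.* The blocks of $x$ are decomposed independently, so $h(x)=\sum_jh^j(x^j)$, where $h^j$ is the function $h$ of the $j$-th block. For $j\notin\mathbb{P}$, the function $\langle d^j,\cdot\rangle$ is the larger of $\langle d_1^j,\cdot\rangle$ and $\langle d_2^j,\cdot\rangle$ throughout $\mathbb{K}^j$. Hence $h^j(x^j)=\langle d^j,x^j\rangle$. For $j\in\mathbb{P}$, Lemma 3.4 shows that $h^j(x^j)$ is half the $j$-th summand in (10), and also the largest $z^j$ allowed by the $j$-th cone constraint in (11). So both conditions say $h(x)\ge\mu_0$. $\square$

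Multiplying the $j$-th cone constraint in (11) by $N^j$ gives the form stated in [17, Corollary 3.4].

## 4 Disjunctions on the Positive Semidefinite Cone

We now take $\mathbb{K}=\mathbb{S}^n_+$ and write $X,D_1,D_2,R$ in place of $x,d_1,d_2,r$.

### 4.1 General Disjunctions

The decompositions of a positive semidefinite matrix can be read off from any factorization, whether or not the matrix is singular.

**Lemma 4.1.** *For every $L\in\mathbb{R}^{m\times n}$, we have $[0,LL^\top]=\{LQL^\top:\ 0\preceq Q\preceq I_n\}$.*

*Proof.* The inclusion $\supset$ is clear. Let $0\preceq V\preceq LL^\top$, and let $L^\dagger$ be the pseudoinverse of $L$, so that $LL^\dagger$ and $L^\dagger L$ are orthogonal projections. Put $Q:=L^\dagger V(L^\dagger)^\top$. Since $V$ vanishes on $\ker L^\top$, its range lies in that of $L$, and therefore $LQL^\top=V$. Finally, $0\preceq Q\preceq(L^\dagger L)(L^\dagger L)^\top\preceq I_n$. $\square$

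**Theorem 4.2.** *For all $R\in\mathbb{S}^n$ and $X\in\mathbb{S}^n_+$, we have $f_{\mathbb{S}^n_+,R}(X)=\|\lambda(X^{1/2}RX^{1/2})\|_1$. Consequently, $X\in\mathbb{S}^n_+$ satisfies (2) if and only if*

$$\|\lambda(X^{1/2}RX^{1/2})\|_1\ge2\mu_0-\langle D_1+D_2,X\rangle, \tag{12}$$

*and it satisfies (4) if and only if (12) holds with the right-hand side replaced by its absolute value.*

*Proof.* Put $Y:=X^{1/2}RX^{1/2}$. Lemma 4.1 with $L=X^{1/2}$ gives $\mathbb{T}(X)=\{\langle Y,Q\rangle:\ 0\preceq Q\preceq I_n\}$. In an orthonormal eigenbasis of $Y$, we have $\langle Y,Q\rangle=\sum_i\lambda_i(Y)Q_{ii}$, and the diagonal of $Q$ ranges over the cube $[0,1]^n$. So $\mathbb{T}(X)$ has length $\sum_i|\lambda_i(Y)|$. Now apply (6) and Proposition 2.1(ii). $\square$

### 4.2 Elementary Disjunctions

The disjunction is called *elementary* in [17] if $R$ has exactly one positive and one negative eigenvalue. The spectral theorem then gives $R=B^\top JB$, where $B\in\mathbb{R}^{2\times n}$ and $J:=\operatorname{diag}(1,-1)$.

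**Theorem 4.3.** *Suppose $R=B^\top JB$ with $B\in\mathbb{R}^{2\times n}$. A point $X\in\mathbb{S}^n_+$ satisfies (2) if and only if there exists $z\ge\mu_0$ such that*

$$BXB^\top-(z-\langle D_1,X\rangle)J\in\mathbb{S}^2_+. \tag{13}$$

*It satisfies (4) if and only if (13) holds with $z=\mu_0$. Moreover, (13) can be written as a second-order cone constraint.*

*Proof.* Lemma 4.1, applied to $L=X^{1/2}$ and to $L=BX^{1/2}$, shows that $V\mapsto BVB^\top$ maps $[0,X]$ onto $[0,BXB^\top]$. Since $\langle R,V\rangle=\langle J,BVB^\top\rangle$, we obtain

$$\mathbb{T}_{\mathbb{S}^n_+,R}(X)=\mathbb{T}_{\mathbb{S}^2_+,J}(BXB^\top).$$

We have $\langle J,J\rangle=2$. The reflection $W\mapsto W-\langle J,W\rangle J$ exchanges the two diagonal entries of $W$, so it preserves $\mathbb{S}^2_+$. By Lemma 3.3, the interval above equals $\{t:\ BXB^\top-tJ\in\mathbb{S}^2_+\}$, and Proposition 2.1(ii) gives both equivalences. Finally, $W\in\mathbb{S}^2_+$ if and only if $(W_{11}-W_{22};\,2W_{12};\,W_{11}+W_{22})\in\mathbb{L}^3$. $\square$

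**Remark 4.1.** When $R=\operatorname{diag}(1,0,\dots,0,-1)$, take the first and last unit vectors as the rows of $B$. Then $BXB^\top$ is the principal submatrix of $X$ indexed by $\{1,n\}$, and (13) is exactly the constraint of [17, Theorem 4.12]. $\diamondsuit$

### 4.3 A Conic Relaxation for General Disjunctions

Parts (A)–(D) are now proved. Lemma 3.3 also yields the relaxation of [17, Proposition 4.15], which is obtained there by comparing principal minors with products of eigenvalues.

Suppose $R$ is diagonal with entries in $\{0,\pm1\}$, and that the sets $\mathbb{I}^\pm:=\{i:\ R_{ii}=\pm1\}$ are both nonempty. Define the linear map $\pi(X):=(a,b,w)$ by

$$a:=\sum_{i\in\mathbb{I}^+}X_{ii},\qquad b:=\sum_{j\in\mathbb{I}^-}X_{jj},\qquad w:=(X_{ij})_{i\in\mathbb{I}^+,\,j\in\mathbb{I}^-}.$$

The quantity $ab-\|w\|^2$ is the sum of the minors $X_{ii}X_{jj}-X_{ij}^2$ over $\mathbb{I}^+\times\mathbb{I}^-$. Hence $\pi$ maps $\mathbb{S}^n_+$ into the rotated second-order cone $\mathbb{K}':=\{(a,b,w):\ a,b\ge0,\ ab\ge\|w\|^2\}$.

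**Proposition 4.4.** *Let $R$ be as above, let $X\in\mathbb{S}^n_+$, and put $g(X):=\sqrt{\langle R,X\rangle^2+4(ab-\|w\|^2)}$.*

*i. $g(X)\ge f_{\mathbb{S}^n_+,R}(X)$. Thus replacing $f$ by $g$ relaxes (3) and (4).*

*ii. The relaxed form of (3) holds if and only if, for some $z\ge\mu_0$, the number $t=z-\langle D_1,X\rangle$ satisfies $(a-t,b+t,w)\in\mathbb{K}'$. The relaxed form of (4) holds if and only if this is true for $z=\mu_0$.*

*Proof.* Put $r'=s:=(1,-1,0)$. The associated reflection exchanges $a$ and $b$, so Lemma 3.3 gives

$$\mathbb{T}':=\mathbb{T}_{\mathbb{K}',r'}(\pi(X))=\{t:\ (a-t,b+t,w)\in\mathbb{K}'\}.$$

Let $\gamma$ be the length of $\mathbb{T}'$. By (6), its right endpoint is $t=\frac12(a-b+\gamma)$. This endpoint gives a boundary point of $\mathbb{K}'$, so $(a-t)(b+t)=\|w\|^2$. Since $\langle R,X\rangle=a-b$, it follows that $\gamma^2=(a+b)^2-4\|w\|^2=g(X)^2$. Hence $\mathbb{T}'=\{t:\ |2t-\langle R,X\rangle|\le g(X)\}$, which proves (ii).

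The map $\pi$ sends decompositions of $X$ to decompositions of $\pi(X)$, and $\langle R,V\rangle=\langle r',\pi(V)\rangle$. So $\mathbb{T}_{\mathbb{S}^n_+,R}(X)\subset\mathbb{T}'$, and comparing lengths proves (i). $\square$

## 5 Conclusion

The inequalities of [17] are statements about one interval, the set of values $\langle r,v\rangle$ over the decompositions $x=u+v$. Its length gives the closed forms. When the cone has a suitable reflection, the interval parametrizes a chord of the cone through $x$, and this gives the conic forms.

The two-sided inequality (4) is the one used in [17] for sets defined by rank-two quadratics. We have not revisited the separate argument that transfers convex hull descriptions to those sets. We also make no claim about convex hulls of disjunctions on general affine cross-sections of $\mathbb{K}$.
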